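\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Mn}{M${}^\natural$}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ot}{\widetilde{O}}

\title{\Mn-Concave Function Maximization between Stochastic and Adversarial Bandits: The Price of Switches, Drift, and Corruption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
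\maketitle

\begin{abstract}
An \Mn-concave function, or gross substitute valuation, can be maximized with small regret from noisy bandit feedback, but the problem becomes hard when an adversary changes the function freely (Oki and Sakaue, 2024). We determine how much change can be tolerated. Consider $N$ items, a budget $2\le K\le N/2$, and $T$ rounds. Up to factors polynomial in $K$ and $\log T$, the minimax regret against the best \emph{fixed} action is $\sqrt{(N+S)T}$ under $S$ switches, $\sqrt{NT}+D^{1/3}T^{2/3}$ under total drift $D$, and $\sqrt{NT}+C$ under total corruption $C$. These rates continue until they reach the cost of treating all actions as unrelated arms. In particular, one unit of drift over the whole horizon forces a $T^{2/3}$ rate, whereas linear rewards admit a $\sqrt T$ rate under arbitrary change. Our lower bound uses only matroid rank functions and applies to learners with unlimited computation. Our upper bound comes from one polynomial-time local search algorithm that knows none of $S$, $D$, and $C$ and does not rescan the $N$ items after each change.
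\end{abstract}

\section{Introduction}

\Mn-concave functions are central to discrete convex analysis \cite{Murota}. They include matroid rank functions and the objectives of many flow and resource allocation problems, and on the unit hypercube they correspond to gross substitute valuations \cite{FY}. Their exchange property makes them exactly maximizable in polynomial time.

Oki and Sakaue \cite{OS} studied their online maximization with $N$ items, a budget $K$, and $T$ rounds. For a fixed function observed through noise, they obtained $O(KN^{1/3}T^{2/3})$ regret and conjectured that any improvement requires a factor exponential in $K$. For adversarially chosen functions, they ruled out $\mathrm{poly}(N)\cdot T^{1-c}$ regret for polynomial-time learners, even with full information. They left open the regimes between these two settings, mentioning adversarial corruption as an example.

These regimes arise whenever valuations change occasionally or slowly, and it is not clear what to expect of them. With linear rewards, a learner can compete with the best fixed action at a $\sqrt T$ rate however the rewards change. With \Mn-concave rewards, the evident strategy is to solve the problem again after every change, paying for all $N$ items each time. We ask how far the positive results extend toward the adversarial setting, and find that the answer lies strictly between these two possibilities.

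\subsection{Our contribution}

We measure change by the number $S$ of switches, the total drift $D$, and the total corruption $C$ (see Section~\ref{sec:setup}). For $2\le K\le N/2$, we prove that the minimax regret against the best fixed action is
\begin{equation}\label{eq:main}
\min\Bigl\{T,\ \sqrt{NT}+\min\Bigl\{\sqrt{ST},\ D^{1/3}T^{2/3},\ C,\ \sqrt{\tbinom NK T}\Bigr\}\Bigr\}
\end{equation}
up to factors polynomial in $K$ and $\log T$ (Corollary~\ref{cor:minimax}). Table~\ref{tab:rates} gives the dependence on $K$.

\begin{table}[tb]
\centering
\begin{tabular}{lll}
\toprule
Source of regret & Lower bound & Upper bound\\
\midrule
Fixed function & $K^{1/2}\sqrt{NT}$ (standard) & $K^{3/2}\sqrt{NT}$\\
$S$ switches & $K\sqrt{ST}$ & $K^{2}\sqrt{ST}$\\
Drift $D$ & $K^{2/3}D^{1/3}T^{2/3}$ & $K^{4/3}D^{1/3}T^{2/3}$\\
Corruption $C$ & $C$ & $K^2C$\\
\bottomrule
\end{tabular}
\caption{Regret up to powers of $\log T$. Each of the last three upper bounds is added to the first. The lower bounds hold while they are below $T$ and $(\binom NK T)^{1/2}$.}
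\label{tab:rates}
\end{table}

In Section~\ref{sec:upper}, we give the algorithm (Theorem~\ref{thm:upper}). It is a local search that tests recently useful items more often than others, which makes $N$ and $S$ enter additively. With no change at all it has a $\sqrt T$ rate, so the conjecture of \cite{OS} does not hold for a fixed function. Our focus is on what happens away from this endpoint.

In Section~\ref{sec:lower}, we prove the lower bound (Theorem~\ref{thm:lower}), which is our main result. It shows that a barrier of the conjectured form appears under very mild change. With $D=1$, every learner incurs $\widetilde\Omega(\min\{T^{2/3},(\binom NK T)^{1/2}\})$ regret. The proof hides one set in a sequence of random matroids. Each matroid is kept for a long time, yet the learner's observations of it carry only a constant amount of information in total about all the possible hidden sets.

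\subsection{Related work}

Non-stationary bandits are usually studied through \emph{dynamic} regret, which compares with the best action of each round. For $N$ arms, its rates are $\sqrt{NST}$ and $(ND)^{1/3}T^{2/3}$ \cite{Auer02,BGZ,AGO}. The lower bounds behind these rates rely on a moving comparator. Against a fixed comparator, multi-armed and linear combinatorial bandits have $\mathrm{poly}(N)\sqrt T$ regret regardless of $S$ and $D$ \cite{Auer02,CL}. Our rates have the same exponents in $T$ as the dynamic ones, but they hold for a fixed comparator and have no factor of $N$ attached to $S$ or $D$.

The closest lower bound is that of Chen, Han, and Wang \cite{CHW}. They obtained $\Omega_K(\sqrt{N^KT})$ regret for a non-polynomial function of an adversarial linear form, by making all sets but one look alike. We borrow this idea. Their adversary redraws the rewards in every round, their functions need not be \Mn-concave, and their dependence on $K$ is unspecified. Our task is to keep the set hidden while the learner queries the same \Mn-concave function adaptively for many rounds. We use the matroids obtained from Knuth's construction \cite{Knuth} and the Graham--Sloane codes \cite{GS}, together with an orthogonality argument in the spirit of statistical query lower bounds \cite{Blum}. Tajdini, Jain, and Jamieson \cite{TJJ} proved a $T^{2/3}$ lower bound for a fixed submodular function, but their instance is not \Mn-concave \cite{OS}.

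Our algorithm builds on several known ideas. Local search under noise is used in unimodal bandits \cite{CP}. Randomly scheduled tests at several scales come from \cite{AGO}, and subsampling as a defense against corruption comes from \cite{LMP}. The move-to-front rule is classical \cite{ST}. Remembering previously good actions has been studied for experts and multi-armed bandits \cite{BW,Zheng,Azizi}, with comparators that switch within a small set of arms.

\section{Preliminaries}

Let $V=\{1,\dots,N\}$ and $V_0=V\cup\{0\}$. We write $e_i$ for the $i$th unit vector, $e_0=\mathbf 0$, and $x(V)=\sum_{i\in V}x(i)$. The symbols $\Ot$ and $\widetilde\Omega$ hide absolute constants and fixed powers of $\log T$.

A function $g:\Z^V\to\R\cup\{-\infty\}$ with non-empty domain $\operatorname{dom}g=\{x:g(x)>-\infty\}$ is \emph{\Mn-concave} if, for all $y,z\in\operatorname{dom}g$ and $j\in V$ with $y(j)>z(j)$, the inequality
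\begin{equation}\label{eq:exchange}
g(y)+g(z)\le g(y-e_j+e_i)+g(z+e_j-e_i)
\end{equation}
holds for $i=0$ or for some $i\in V$ with $y(i)<z(i)$. Matroid rank functions are \Mn-concave on $\{0,1\}^V$ \cite{Shioura}. We use the following refinement.

\begin{proposition}[{\cite[Theorem~4.2]{MS}; see \cite[Proposition~2.1]{OS}}]\label{prop:exchange}
Let $g$ be \Mn-concave and let $y,z\in\operatorname{dom}g$ be distinct. If $y(V)>z(V)$, then \eqref{eq:exchange} holds for $i=0$ and some $j\in V$ with $y(j)>z(j)$. If $y(V)=z(V)$, then it holds for some $i,j\in V$ with $y(j)>z(j)$ and $y(i)<z(i)$.
\end{proposition}

\subsection{Basic setup}\label{sec:setup}

As in \cite{OS}, all \Mn-concave functions in an instance share a domain that contains $\mathbf 0$ and lies in $\Z_{\ge0}^V$, and they take values in $[0,1]$ there. The action set $\X$ consists of the points of this domain with $x(V)\le K$, and it is given by a membership oracle.

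An oblivious adversary fixes $f^1,\dots,f^T:\X\to[0,1]$. In round $t$, the learner plays $x^t\in\X$ and observes $Y^t=f^t(x^t)+\varepsilon^t$, where the noises are i.i.d.\ and $1$-sub-Gaussian. The regret is
\[
\Reg_T=\max_{y\in\X}\sum_{t=1}^Tf^t(y)-\E\Bigl[\sum_{t=1}^Tf^t(x^t)\Bigr].
\]
Let $\|f\|=\max_{x\in\X}|f(x)|$. The number of \emph{switches} of a sequence is $|\{t<T:f^{t+1}\ne f^t\}|$, and its \emph{drift} is $\sum_{t<T}\|f^{t+1}-f^t\|$. Its \emph{corruption} is at most $C$ if $\sum_t\|f^t-g\|\le C$ for a single \Mn-concave function $g$. We denote by $\mathcal F(S,D,C)$ the class of sequences of \Mn-concave functions with at most $S$ switches, drift at most $D$, and corruption at most $C$. Any of the three parameters may be infinite.

For $z\in\X$ and $j\in V_0$, define
\[
\mathcal N(z,j)=\{z+e_j-e_i: i\in V_0\}\cap\X,
\qquad
G_g(z,j)=\max_{x\in\mathcal N(z,j)}g(x)-g(z).
\]
Thus $G_g(z,j)$ is the best gain from bringing in item $j$. The set $\mathcal N(z,j)$ contains $z$, so the gain is non-negative. It contains at most $K$ other points: each has $z(i)>0$, or has $i=0$ and $z(V)<K$. For $y\in\X$, we write $y(0)=K-y(V)$ for the unused budget, so that $\sum_{j\in V_0}y(j)=K$. The next lemma is a standard consequence of the exchange property (cf.\ \cite[Chapter~6]{Murota}).

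\begin{lemma}\label{lem:gain}
If $g$ is \Mn-concave, then $g(y)-g(z)\le\sum_{j\in V_0}y(j)\,G_g(z,j)$ for all $y,z\in\X$.
\end{lemma}
\begin{proof}
Suppose $y\ne z$. Proposition~\ref{prop:exchange}, with the roles of $y$ and $z$ reversed if $y(V)<z(V)$, gives $i,j\in V_0$ with $y(j)>z(j)$ and $y(i)<z(i)$ that satisfy \eqref{eq:exchange}. Both new points have non-negative unused budget, so they lie in $\X$. Hence $g(y)\le g(y-e_j+e_i)+G_g(z,j)$. Replace $y$ with $y-e_j+e_i$ and repeat until reaching $z$. Each $j$ is used $\max\{y(j)-z(j),0\}\le y(j)$ times.
\end{proof}

\section{Move-to-front local search}\label{sec:upper}

This section proves the following upper bound. The rewards need only be close to an \Mn-concave sequence, so the theorem also covers combinations of the three kinds of change.

\begin{theorem}\label{thm:upper}
Let $f^1,\dots,f^T:\X\to[0,1]$ be arbitrary. Let $g^1,\dots,g^T$ be any \Mn-concave sequence with at most $S$ switches, drift at most $D$, and $\sum_t\|f^t-g^t\|\le C$. Without knowing $S$, $D$, or $C$, Algorithm~\ref{alg:mtf} achieves $\Reg_T\le\Ot(\Psi)$, where
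\[
\Psi=K^{3/2}\sqrt{(N+K)T}+\min\bigl\{K^2\sqrt{ST},\ K^{4/3}D^{1/3}T^{2/3}\bigr\}+K^2C.
\]
\end{theorem}

We assume $T\ge K(N+1)$, since otherwise the bound is trivial.

\paragraph{Algorithm.}
The algorithm keeps an incumbent $z$ and a counter $w$, which starts at $N+1$ and increases whenever $z$ moves. Its exploration rate is $\eta(w)=\sqrt{Kw/T}$. It has $J=\lceil\log_2T\rceil$ levels, and level $\ell$ looks for gains of about $\delta_\ell=2^{-\ell}$. Set
\[
\lambda=2^{16}J^2,\qquad L_\ell=\lambda K4^\ell,\qquad h_\ell=\frac{\delta_\ell L_\ell}8,\qquad p=\frac1{2KJ},\qquad H=\sum_{r=1}^{N+1}\frac1r.
\]
Level $\ell$ divides the horizon into consecutive \emph{blocks} of length $L_\ell$, leaving fewer than $L_\ell$ rounds uncovered at the end. A block is \emph{open} if $2^\ell\eta(w)\le1/8$ at its start. In an open block, the level may run a \emph{trial}, which compares $z$ with the points obtained by bringing in one item. Each level draws this item from its own ordered list of $V_0$. Every round takes polynomial time.

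\begin{algorithm}[tb]
\caption{Move-to-front local search}\label{alg:mtf}
\begin{algorithmic}[1]
\State $z\gets\mathbf 0$, $w\gets N+1$; order the list of each level arbitrarily
\For{$t=1,\dots,T$}
  \For{each level $\ell$ with an open block starting at $t$, with probability $2^\ell\eta(w)$}
    \State Draw a position $r$ with probability $1/(rH)$, and let $j$ be the $r$th item in the list of level $\ell$
    \State Start a trial of $j$: the points of $\mathcal N(z,j)\setminus\{z\}$ become active candidates with score $0$
  \EndFor
  \State Draw $(\ell,a,\xi)$ uniformly from $\{1,\dots,J\}\times\{1,\dots,K\}\times\{+1,-1\}$
  \If{level $\ell$ has a running trial whose $a$th candidate $x$ exists and is active}
    \State Play $x$ if $\xi=+1$ and $z$ if $\xi=-1$
    \State Add $\xi Y^t/p$ to the score of $x$, and deactivate $x$ if its score is below $-3h_\ell$
  \Else
    \State Play $z$
  \EndIf
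  \If{a trial of some level $\ell'$ whose block ends at $t$ has an active candidate $x$ with score $\ge5h_{\ell'}$}
    \State $z\gets x$ for one such $x$, and $w\gets w+1$ \Comment{This trial's block \emph{triggers a move}.}
    \State For every running trial, put its item at the front of its level's list and end the trial
  \EndIf
  \State End all trials whose blocks end at $t$
\EndFor
\end{algorithmic}
\end{algorithm}

The idea is as follows. By Lemma~\ref{lem:gain}, if $z$ is worse than the comparator, then one of the comparator's own items offers a gain. The expected wait for a test of that item is proportional to its position in the list. This position may be $N+1$ the first time, but afterward it grows by at most one per move. It therefore remains to count moves. Their number cannot be bounded by a multiple of $KS$ directly, and we will charge the surplus to the gap between $z$ and the comparator.

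\subsection{Proof of Theorem~\ref{thm:upper}}

We first record that the scores are accurate. The proof is routine and appears in Appendix~\ref{app:accuracy}.

\begin{lemma}\label{lem:accuracy}
With probability at least $1-T^{-10}$, the score of every candidate $x$ in every trial of every level $\ell$ always lies within $h_\ell$ of $\sum_u(f^u(x)-f^u(z))$. Here $u$ ranges over the rounds of the trial so far at whose start $x$ was active.
\end{lemma}

All pathwise statements below assume this event. The quantities they bound are always $O(T^{10})$, so the complementary event adds only $O(1)$ to each expectation.

Let $y$ be the best fixed action, $z_t$ the incumbent in round $t$, and $W$ the final value of the counter. Define
\[
d_t=g^t(y)-g^t(z_t),\qquad R^\pm=\sum_{t=1}^T\max\{\pm d_t,0\},\qquad \Phi=\E\bigl[\sqrt{KWT}\bigr]=T\,\E[\eta(W)].
\]
Let $v_t=\|g^{t+1}-g^t\|$, with $v_T=0$. A block $I$ of level $\ell$ is \emph{drifting} if $\sum_{t\in I}v_t>\delta_\ell/16$, \emph{corrupted} if $\sum_{t\in I}\|f^t-g^t\|>h_\ell/2$, and \emph{quiet} if it is neither. These properties do not depend on the learner. Level $\ell$ has at most $\min\{S,16D/\delta_\ell\}$ drifting blocks and at most $2C/h_\ell$ corrupted blocks.

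Consider a trial of $j$ in a quiet block $I$. Noise, corruption, and drift each contribute an error of at most $h_\ell$. Hence, for every $t\in I$, the score of $x$ after $\tau$ active rounds is within $3h_\ell$ of $\tau(g^t(x)-g^t(z))$. Since $\delta_\ell L_\ell=8h_\ell$, we obtain two properties.
\begin{itemize}
\item[(P1)] If $G_{g^t}(z,j)>\delta_\ell$ for some $t\in I$, then a move occurs while the trial is running. Indeed, unless a move ends the trial early, the best candidate stays active and finishes with score at least $5h_\ell$.
\item[(P2)] If the block triggers a move to $x$, then $g^t(x)-g^t(z)\ge\delta_\ell/4$ for every $t\in I$.
\end{itemize}

Call a block \emph{interrupted} if a move occurs in one of its rounds other than the last, and write $\ell(I)$ for the level of $I$. A move made at counter value $w$ is the first interruption of at most one block per level, and those blocks all started at counter value $w$. The sum of $2^{\ell(I)}$ over the open ones is at most $1/(4\eta(w))$. Therefore,
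\begin{equation}\label{eq:interrupted}
K\sum_{I\text{ open and interrupted}}2^{\ell(I)}\le\sum_{w=1}^{W}\frac{K}{4\eta(w)}\le\frac12\sqrt{KWT}.
\end{equation}

The next two lemmas bound the regret in terms of $\Phi$, and the third bounds $\Phi$.

\begin{lemma}\label{lem:explore}
$\Reg_T\le\E[R^+-R^-]+\Phi+2C+O(1)$.
\end{lemma}
\begin{proof}
We have $\sum_t(f^t(y)-f^t(z_t))\le R^+-R^-+2C$, so it remains to bound $\E\sum_t(f^t(z_t)-f^t(x^t))$. Each active candidate is selected for play with probability $p$. This expectation therefore equals the expected sum, over all candidates $x$, of $p\sum_u(f^u(z)-f^u(x))$, where $u$ ranges over the active rounds of $x$.

Before its last active round, $x$ has score at least $-3h_\ell$. Thus the sum over $u$ is at most $4h_\ell+1\le5h_\ell$, and a trial contributes at most $5h_\ell/(2J)$. The expected number of trials at level $\ell$ is at most $(T/L_\ell)2^\ell\E[\eta(W)]=\Phi/(8h_\ell)$. Summing over the levels gives at most $\Phi$.
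\end{proof}

\begin{lemma}\label{lem:positive}
$\E[R^+]+\Phi\le5\lambda HJK\,\Phi+\Ot(\Psi)$.
\end{lemma}
\begin{proof}
Fix $j\in V_0$ and write $G_t=G_{g^t}(z_t,j)$. By Lemma~\ref{lem:gain} and $\sum_jy(j)=K$, it suffices to show
\begin{equation}\label{eq:oneitem}
\E\Bigl[\sum_tG_t\Bigr]\le(16+\lambda+4\lambda HJ)\Phi+\Ot(\Psi/K),
\end{equation}
because $17+\lambda\le\lambda HJ$. Rounds with $G_t\le2^{-J}$ contribute at most $1$. Assign every other round $t$ to the level $\ell$ with $\delta_\ell<G_t\le2\delta_\ell$. The rounds assigned to level $\ell$ within one of its blocks contribute at most $2\delta_\ell L_\ell=2\lambda K2^\ell$. We distinguish four cases according to the level-$\ell$ block containing $t$.

\smallskip\noindent\textbf{Case 1: the block is not quiet, or $t$ is uncovered.}
At level $\ell$, the number of such rounds is at most $T$ and at most $L_\ell(1+\min\{S,16D/\delta_\ell\}+2C/h_\ell)$. They contribute at most
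\[
2\min\Bigl\{\delta_\ell T,\frac{\lambda K}{\delta_\ell}\Bigr\}
+2\min\Bigl\{\delta_\ell T,\frac{\lambda KS}{\delta_\ell},\frac{16\lambda KD}{\delta_\ell^2}\Bigr\}+32C.
\]
Taking geometric means and summing over the levels gives
\[
\Ot\bigl(\sqrt{KT}+\min\{\sqrt{KST},(KD)^{1/3}T^{2/3}\}+C\bigr)\le\Ot(\Psi/K).
\]

\smallskip\noindent\textbf{Case 2: the block is not open.}
Then $G_t\le2\delta_\ell\le16\eta(W)$. These rounds contribute at most $16\Phi$ in expectation.

\smallskip\noindent\textbf{Case 3: the block is open and interrupted.}
By \eqref{eq:interrupted}, these rounds contribute at most $\lambda\Phi$ in expectation.

\smallskip\noindent\textbf{Case 4: the block is open, quiet, and uninterrupted.}
Fix $\ell$. Call an open quiet block $I$ of this level \emph{promising} if its initial incumbent $z$ satisfies $G_{g^t}(z,j)>\delta_\ell$ for some $t\in I$. Every block in this case is promising, and whether a block is promising is determined at its start.

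A \emph{hit} is a trial of $j$ in a promising block. If the block starts with counter value $w$ and with $j$ at position $r$, then a hit has conditional probability $2^\ell\eta(w)/(rH)$. Hence
\begin{equation}\label{eq:hits}
\E\Bigl[\sum_{I\text{ promising}}2\lambda K2^\ell\Bigr]=2\lambda H\sqrt{KT}\;\E\Bigl[\sum_{a}\frac{r_a}{\sqrt{w_a}}\Bigr],
\end{equation}
where $r_a$ and $w_a$ are the position and the counter value at the start of the $a$th hit.

By (P1), every hit ends with a move that puts $j$ at the front. Each later move pushes $j$ back by at most one position. With $w_0=0$, it follows that $r_a\le w_a-w_{a-1}$ for every $a$; for $a=1$, this holds because $w_1\ge N+1$. Consequently,
\[
\sum_a\frac{r_a}{\sqrt{w_a}}\le\sum_a2\bigl(\sqrt{w_a}-\sqrt{w_{a-1}}\bigr)\le2\sqrt W.
\]
Thus \eqref{eq:hits} is at most $4\lambda H\Phi+O(1)$. Summing over the levels completes the proof of \eqref{eq:oneitem}.
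\end{proof}

\begin{lemma}\label{lem:counter}
$\displaystyle\Phi\le\frac{\E[R^++R^-]}{10\lambda HJK}+\Ot(\Psi/K)$.
\end{lemma}
\begin{proof}
Let $\Gamma=40HJ^2K$. Call an open quiet block of level $\ell$ \emph{far} if $|d_t|\ge\Gamma\delta_\ell$ in its first round, and \emph{near} otherwise. Let $m_F$ and $m_C$ be the numbers of moves triggered by far and corrupted blocks, respectively. We use the following bound, which we prove at the end.

\smallskip\noindent\textbf{Helper claim.}
We have $W\le Z+m_F+17J\Gamma m_C$, where
\[
Z=N+1+16J\Gamma+33J\min\{\Gamma S,(D^2T/K)^{1/3}\}.
\]

Considering $W\le Z$ and $W>Z$ separately, the claim gives
\begin{equation}\label{eq:sqrtW}
\sqrt W\le\sqrt Z+\frac{m_F+17J\Gamma m_C}{\sqrt W}.
\end{equation}
A block starting at counter value $w\le W$ can trigger a move only if it starts a trial, which has conditional probability at most $2^\ell\sqrt{Kw/T}$. Whether the block is far or corrupted is determined before this draw. Therefore,
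\[
\sqrt{KT}\,\E\Bigl[\frac{m_F}{\sqrt W}\Bigr]\le K\,\E\Bigl[\sum_{I\text{ far}}2^{\ell(I)}\Bigr],
\qquad
\sqrt{KT}\,\E\Bigl[\frac{m_C}{\sqrt W}\Bigr]\le K\sum_{I\text{ corrupted}}2^{\ell(I)}\le\frac{16JC}{\lambda}.
\]
In an uninterrupted far block $I$ of level $\ell$, we have $|d_t|\ge(\Gamma-1/8)\delta_\ell$ throughout, so $\sum_{t\in I}|d_t|\ge\Gamma\lambda K2^\ell/2$. Each round lies in at most $J$ blocks. Using \eqref{eq:interrupted} for the interrupted far blocks, we obtain
\[
K\,\E\Bigl[\sum_{I\text{ far}}2^{\ell(I)}\Bigr]\le\frac{2J}{\Gamma\lambda}\E[R^++R^-]+\frac\Phi2.
\]
Now multiply \eqref{eq:sqrtW} by $\sqrt{KT}$, take expectations, and rearrange:
\[
\Phi\le\frac{4J}{\Gamma\lambda}\E[R^++R^-]+2\sqrt{KZT}+\Ot(KC+1).
\]
This proves the lemma, since $\sqrt{KZT}=\Ot(\Psi/K)$.

It remains to prove the helper claim. Fix $\ell$ and consider the potential $(g^t(y)-g^t(z))/\delta_\ell$, clipped to $[-2\Gamma,2\Gamma]$. At the end of round $t$, we first update $z$ and then replace $g^t$ with $g^{t+1}$. By (P2), a move triggered by a quiet block of any level does not raise the potential. A move triggered by a near block of level $\ell$ lowers it by at least $1/4$, since its absolute value just before the move is at most $\Gamma+1/8$. The potential can rise in only three ways.
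\begin{itemize}
\item Replacing $g^t$ with $g^{t+1}$ raises it by at most $\min\{4\Gamma,2v_t/\delta_\ell\}$.
\item A move triggered by a corrupted block raises it by at most $4\Gamma$.
\item Suppose a drifting but uncorrupted block $I$ triggers a move from $z$ to $x$. The score threshold gives $\sum_{u\in I}(g^u(x)-g^u(z))\ge3h_{\ell(I)}>0$. Hence the move loses at most $2\sum_{u\in I}v_u$ in value, and it raises the potential by at most $\sum_{u\in I}\min\{4\Gamma,2v_u/\delta_\ell\}$.
\end{itemize}
Blocks that trigger moves are pairwise disjoint, because a move ends all trials. The total rise is thus at most $4\Gamma m_C+2\min\{4\Gamma S,2D/\delta_\ell\}$, and the total fall exceeds it by at most $4\Gamma$. Adding the number of drifting blocks, we find that near and drifting blocks of level $\ell$ together trigger at most
\[
16\Gamma(1+m_C)+33\min\{\Gamma S,2^\ell D\}
\]
moves. They also trigger at most $T/L_\ell\le T/(K4^\ell)$ moves, and $\min\{2^\ell D,T/(K4^\ell)\}\le(D^2T/K)^{1/3}$. Summing over $\ell$ and adding $N+1+m_F+m_C$ proves the claim.
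\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemmas~\ref{lem:positive} and~\ref{lem:counter} give $\E[R^+]+\Phi\le\frac12\E[R^++R^-]+\Ot(\Psi)$. Equivalently, $\E[R^+-R^-]+2\Phi\le\Ot(\Psi)$. Lemma~\ref{lem:explore} completes the proof.
\end{proof}

\section{Hardness of slowly changing bandit setting}\label{sec:lower}

This section shows that the dependence of Theorem~\ref{thm:upper} on $S$, $D$, $C$, and $T$ cannot be improved.

\paragraph{Problem setting.}
Let $2\le K\le N/2$ and let the domain be $\{0,1\}^V$. We identify actions with subsets of $V$ of size at most $K$. The noise is standard Gaussian. The learner may know $S$, $D$, $C$, and the times at which the function can change, and its computation is unrestricted.

\begin{theorem}\label{thm:lower}
Let $k=\min\{K,\lceil\log_2(4T)\rceil\}$. For every learner, there is a sequence in $\mathcal F(S,D,C)$ on which
\[
\Reg_T\ge\frac1{816\,k^7}\min\Bigl\{T,\ K\sqrt{ST},\ K^{2/3}D^{1/3}T^{2/3},\ C,\ \sqrt{\tbinom NK T}\Bigr\}.
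\]
The sequence consists of matroid rank functions multiplied by a common scalar.
\end{theorem}

For intuition, take $K=2$. Color the items randomly with two colors, and let the reward be $\Delta$ times the number of colors in the chosen pair. Make one hidden pair somewhat more likely to receive different colors; this leaves the color distribution of every other pair unchanged. If the colors are redrawn after a small multiple of $\Delta^{-2}$ rounds, the learner cannot exploit the current coloring. It must search for the hidden pair, and it loses $\Omega(\Delta)$ per round meanwhile.

\subsection{Proof of Theorem~\ref{thm:lower}}

We first construct random matroids of rank at most $k$ that hide a $k$-set in this way. We then show that the set stays hidden under adaptive queries, and finally take a direct sum of copies.

\paragraph{Random matroids.}
Let $U$ be a set of $n\ge2k$ items and let $q=2k^2+1$. Declare a subset of $\Z_q$ independent if it has fewer than $k$ elements, or has exactly $k$ elements and a non-zero sum. This defines a matroid. Indeed, augmentation needs checking only for a $(k-1)$-set and an independent $k$-set that does not contain it. The latter offers at least two new elements, and at most one of them completes a zero sum.

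A labeling $\sigma:U\to\Z_q$ induces a matroid on $U$ in which items with equal labels are parallel. Writing $\sigma(A)$ for the set of labels on $A$, its rank function is
\[
r_\sigma(A)=
\begin{cases}
k-1&\text{if $\sigma(A)$ has exactly $k$ elements and their sum is $0$},\\
\min\{|\sigma(A)|,k\}&\text{otherwise}.
\end{cases}
\]
Let $\pi_0$ be the uniform distribution on labelings. For each $k$-set $B\subseteq U$, define
\[
\chi_B(\sigma)=\frac12\Bigl(\I\Bigl\{\sum_{i\in B}\sigma(i)=1\Bigr\}-\I\Bigl\{\sum_{i\in B}\sigma(i)=0\Bigr\}\Bigr),
\qquad
\pi_B(\sigma)=(1+\chi_B(\sigma))\,\pi_0(\sigma).
\]
Averaging $\chi_B$ over any one label in $B$ gives zero. Hence, under $\pi_0$, it is orthogonal to every function that does not depend on all the labels in $B$. In particular, $\pi_B$ is a probability distribution and the functions $\chi_B$ are pairwise orthogonal. Each has squared norm $1/(2q)$.

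\begin{lemma}\label{lem:mean}
There are numbers $\rho$ and $\gamma\ge1/(6k^2)$ such that, for every $k$-set $B$ and every $A\subseteq U$,
\[
\E_{\pi_B}[r_\sigma(A)]-\tfrac12(|A|-k)\le\rho+\gamma\,\I\{A=B\},
\]
with equality when $|A|=k$.
\end{lemma}
\begin{proof}
Let $\rho$ be the mean rank of a $k$-set under $\pi_0$. The rank of such a set falls short of $k$ by at most the number of pairs with equal labels, plus one if its labels sum to zero. Thus $k-\rho\le(\binom k2+1)/q\le1/4$. If $|A|\ne k$, the left-hand side is at most $k-1/2\le\rho$. If $|A|=k$ and $A\ne B$, it equals $\rho$ by orthogonality.

For $A=B$, it equals $\rho+\gamma$ with $\gamma=\E_{\pi_0}[\chi_B\,r_\sigma(B)]$. Adding a common constant to the labels in $B$ preserves $|\sigma(B)|$. Since $\gcd(k,q)=1$, the $q$ possible constants shift the sum of these labels through all residues. The sum is therefore independent of $|\sigma(B)|$ under $\pi_0$, and
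\[
\gamma=\frac1{2q}\Prb_{\pi_0}\bigl[|\sigma(B)|=k\bigr]\ge\frac3{8q}\ge\frac1{6k^2}.\qedhere
\]
\end{proof}

\paragraph{Game on one group.}
Draw a uniformly random $k$-set $B\subseteq U$. Divide the horizon into \emph{segments} of $L$ rounds, the last possibly shorter. For each segment, draw a labeling independently from $\pi_B$, and let $\sigma^t$ be the labeling in round $t$. The learner plays sets $A^t\subseteq U$ of any size and observes $\Delta r_{\sigma^t}(A^t)+\varepsilon^t$. The term $\frac12(|A^t|-k)$ below acts as a price per item; it will account for the budget shared between groups.

\begin{lemma}\label{lem:group}
Suppose $\Delta\sqrt L\le1/(12k^4)$ and $T\Delta^2\le\binom nk/4$. Then, for every learner and every round $t$,
\[
\E\bigl[r_{\sigma^t}(A^t)-\tfrac12(|A^t|-k)\bigr]\le\rho+\tfrac34\gamma.
\]
\end{lemma}
\begin{proof}
By conditioning on its internal randomness, we may assume that the learner is deterministic. Let $\Prb_B$ be the law of all observations given $B$, and let $\Prb_0$ be their law when the labelings are drawn from $\pi_0$.

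Fix a segment of length $L'\le L$ and the observations before it. Let $p_\sigma$ be the joint density of the segment's observations when its labeling is $\sigma$. Given the same history, the means of the next observation under two labelings differ by at most $k\Delta$. Unit-variance Gaussian densities $\varphi,\varphi'$ whose means differ by $b$ satisfy $\KL(\varphi\|\varphi')=b^2/2$ and $\int\varphi^2/\varphi'=e^{b^2}$. Applying these identities one observation at a time gives
\begin{equation}\label{eq:gauss}
\KL(p_\sigma\|p_{\sigma'})\le\frac{L'k^2\Delta^2}2,
\qquad
\int\frac{p_\sigma^2}{p_{\sigma'}}\le e^{L'k^2\Delta^2}\le1+2L'k^2\Delta^2
\end{equation}
for all $\sigma$ and $\sigma'$.

\smallskip\noindent\textbf{Step 1: the current labeling cannot be exploited.}
Fix $B$, let $t$ lie in the segment, and draw $\sigma$ and $\sigma'$ independently from $\pi_B$. Suppose we generate the observations from $p_{\sigma'}$ but still evaluate $r_\sigma(A^t)\in[0,k]$. By \eqref{eq:gauss} and Pinsker's inequality, this changes its mean by at most $k^2\Delta\sqrt L/2\le\gamma/4$. After the replacement, $A^t$ has its original law and is independent of $\sigma$. Applying Lemma~\ref{lem:mean} and averaging over the past and $B$, we obtain
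\begin{equation}\label{eq:step1}
\E\bigl[r_{\sigma^t}(A^t)-\tfrac12(|A^t|-k)\bigr]\le\rho+\gamma\,\Prb[A^t=B]+\frac\gamma4.
\end{equation}

\smallskip\noindent\textbf{Step 2: the hidden set cannot be found.}
Under $\Prb_0$, the conditional density of the segment is $\bar p=\E_{\pi_0}[p_\sigma]$. Under $\Prb_B$, it is $(1+u_B)\bar p$, where
\[
u_B=\E_{\pi_0}\bigl[\chi_B(\sigma)\,p_\sigma/\bar p\bigr].
\]
We have $|u_B|\le1/2$ and $\int\bar p\,u_B=0$. Since $-\ln(1+u)\le-u+u^2$ for $|u|\le1/2$, the divergence $\KL(\bar p\,\|\,(1+u_B)\bar p)$ is at most $\int\bar p\,u_B^2$.

For fixed observations, the numbers $u_B$ are the inner products of the single function $\sigma\mapsto p_\sigma/\bar p-1$ with the orthogonal functions $\chi_B$. Bessel's inequality, the convexity of $x\mapsto1/x$, and \eqref{eq:gauss} yield
\[
\sum_B\int\bar p\,u_B^2
\le\frac1{2q}\Bigl(\E_{\sigma\sim\pi_0}\int\frac{p_\sigma^2}{\bar p}-1\Bigr)
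\le\frac1{2q}\Bigl(\E_{\sigma,\sigma'\sim\pi_0}\int\frac{p_\sigma^2}{p_{\sigma'}}-1\Bigr)
\le\frac{L'\Delta^2}2.
\]
The chain rule over segments now gives $\sum_B\KL(\Prb_0\|\Prb_B)\le T\Delta^2/2$. Also, $\sum_B\Prb_0[A^t=B]\le1$. By Pinsker's and Jensen's inequalities,
\[
\Prb[A^t=B]\le\binom nk^{-1}+\sqrt{\frac{T\Delta^2}{4\binom nk}}\le\frac16+\frac14\le\frac12.
\]
Substituting this into \eqref{eq:step1} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $R$ be the minimum in the statement; we may assume $R>0$. Set
\[
m=\Bigl\lfloor\frac Kk\Bigr\rfloor,\qquad
n=k+\Bigl\lfloor\frac{N-K}m\Bigr\rfloor\ge2k,\qquad
\Delta=\frac R{17k^4KT},\qquad
L=\Bigl\lceil\Bigl(\frac{KT}R\Bigr)^2\Bigr\rceil.
\]
Choose disjoint groups $U_1,\dots,U_m\subseteq V$ of size $n$ and a further set $F$ of $K-mk$ items. This uses at most $N$ items. Run the above game independently on each group $U_b$, with hidden set $B_b$, labelings $\sigma_b^t$, and common segments. Define
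\[
f^t(A)=\Delta\Bigl(|A\cap F|+\sum_{b=1}^mr_{\sigma_b^t}(A\cap U_b)\Bigr).
\]
This is $\Delta$ times the rank function of a direct sum of matroids. Its values lie in $[0,K\Delta]$, and $K\Delta\le R/T\le1$.

Every realization belongs to $\mathcal F(S,D,C)$. It has at most $T/L\le R^2/(K^2T)\le S$ switches. Its drift is at most $K\Delta T/L\le R^3/(K^2T^2)\le D$. Its total distance from the zero function is at most $K\Delta T\le R\le C$.

We next check the hypotheses of Lemma~\ref{lem:group}. First, $\Delta\sqrt L\le\sqrt2/(17k^4)\le1/(12k^4)$. Second,
\[
T\Delta^2\le\frac{R^2}{4T}\le\frac14\min\Bigl\{T,\binom NK\Bigr\}\le\frac14\binom nk,
\]
because $n=N$ if $k=K$, while $\binom nk\ge2^k\ge T$ if $k<K$.

Fix a group $b$. The hidden sets and labelings of the other groups are independent of those of $b$, so we may regard them as the learner's internal randomness. The sets $A^t_b=A^t\cap U_b$ are then the actions of a learner in the game on one group, and Lemma~\ref{lem:group} applies to them. The budget constraint gives $\sum_b(|A_b^t|-k)\le|F|-|A^t\cap F|$. Since the right-hand side is non-negative,
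\[
\frac{f^t(A^t)}\Delta\le|F|+\sum_{b=1}^m\Bigl(r_{\sigma_b^t}(A_b^t)-\tfrac12(|A_b^t|-k)\Bigr).
\]
The learner's expected reward per round is therefore at most $\Delta(|F|+m\rho+\frac34m\gamma)$. By Lemma~\ref{lem:mean}, the fixed action $F\cup B_1\cup\dots\cup B_m$, which has size $K$, earns $\Delta(|F|+m\rho+m\gamma)$ in expectation. Averaged over the random sequence, the regret is at least
\[
\frac{m\gamma\Delta T}4\ge\frac K{2k}\cdot\frac{\Delta T}{24k^2}=\frac R{816\,k^7}.
\]
Some realization attains this bound.
\end{proof}

\subsection{Minimax regret}

To complete the characterization, we need the usual lower bound for a fixed linear function. We include a proof for our action set in Appendix~\ref{app:fixed}.

\begin{proposition}\label{prop:fixed}
In the setting of this section, every learner has $\Reg_T\ge\min\{T,\sqrt{KNT}\}/64$ on some fixed linear function with values in $[0,1]$.
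\end{proposition}

\begin{corollary}\label{cor:minimax}
In the setting of this section, the minimax regret over $\mathcal F(S,D,C)$ equals \eqref{eq:main} up to factors polynomial in $K$ and $\log T$.
\end{corollary}
\begin{proof}
The lower bound follows from Theorem~\ref{thm:lower} and Proposition~\ref{prop:fixed}. Theorem~\ref{thm:upper} gives the upper bounds involving $S$ and $D$ with $g^t=f^t$, and the one involving $C$ with a constant sequence $g^t$. The bound $T$ is trivial.

For the remaining term, run Exp3 \cite{Auer02} on the $|\X|\le(K+1)\binom NK$ actions. With probability at least $1-1/T$, all noises have absolute value at most $2\sqrt{\ln(2T)}$. Condition on such noises. The rewards $f^t+\varepsilon^t$ then form a bounded oblivious sequence with the same regret as $f^t$. After rescaling, Exp3 has regret $\Ot(\sqrt{|\X|T\log|\X|})$. This term matters only when $\binom NK\le T$, in which case $\log|\X|=O(\log T)$.
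\end{proof}

\begin{remark}
The hardness result of \cite{OS} is computational: with full information and exponential time, a $\mathrm{poly}(N)\sqrt T$ regret is attainable. The obstacle in Theorem~\ref{thm:lower} is statistical. Both arise because a sum of \Mn-concave functions can have a maximizer that no local comparison points to. The assumption $K\ge2$ is necessary, since $K=1$ is a multi-armed bandit problem.
\end{remark}

\section{Conclusion and discussion}

We have determined how the regret of bandit \Mn-concave maximization depends on $N$, $T$, and three measures of change. Ignoring factors polynomial in $K$ and $\log T$, the $\sqrt{NT}$ rate survives up to $N$ switches, drift $N^{3/2}/\sqrt T$, or corruption $\sqrt{NT}$. Beyond these thresholds, every learner pays for the change, even against a fixed action.

The exact powers of $K$ remain open. For switches, our bounds are $K^{1/2}$ and $K^{3/2}$ times the same quantity $\sqrt{(N+KS)T}$, so the gap is no larger than for a fixed function. The algorithm tests one exchange at a time, while the lower bound allows all groups to be tested together. Closing the gap seems to require understanding whether many exchanges of a general \Mn-concave function can be tested at once. Our upper bound also uses the obliviousness of the adversary, and we do not know whether it extends to adaptive adversaries.

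\appendix

\section{Proof of Lemma~\ref{lem:accuracy}}\label{app:accuracy}

Fix a level $\ell$, one of its blocks, and a candidate index. Condition on the history through the start of a trial in this block, and let $x$ be the candidate with that index, if there is one. In a round $u$ at whose start $x$ is active, let $\xi_u$ be the drawn sign if this level and index are drawn, and $0$ otherwise. Put
\[
X_u=\xi_uY^u-p\bigl(f^u(x)-f^u(z)\bigr),
\]
and put $X_u=0$ once $x$ is inactive or the trial has ended. The error in the score is $\sum_uX_u/p$.

For $|\theta|\le1$ and $|b|\le1$, we have $e^{\theta b+\theta^2/2}\le1+\theta b+3\theta^2$, by the inequality $e^v\le1+v+v^2$ for $v\le3/2$. Hence, conditionally on the past,
\[
\E\bigl[e^{\theta\xi_uY^u}\bigr]\le1+\theta p\bigl(f^u(x)-f^u(z)\bigr)+6p\theta^2,
\]
which implies $\E[e^{\theta X_u}]\le e^{6p\theta^2}$. Apply the maximal inequality for non-negative supermartingales with $\theta=\pm h_\ell/(12L_\ell)$. The probability that some partial sum of the $X_u$ exceeds $ph_\ell$ in absolute value is at most
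\[
2\exp\Bigl(-\frac{ph_\ell^2}{24L_\ell}\Bigr)=2\exp\Bigl(-\frac{\lambda}{3072J}\Bigr)\le2e^{-21J}\le T^{-13}.
\]
A union bound over at most $JKT\le T^3$ choices proves the lemma. \qed

\section{Proof of Proposition~\ref{prop:fixed}}\label{app:fixed}

Take $K$ disjoint groups of $n=\lfloor N/K\rfloor\ge2$ items, and hide an independent uniformly random item $i_b$ in each group $b$. Let $f(A)=\Delta|A\cap\{i_1,\dots,i_K\}|$ with $\Delta=\min\{1/K,\sqrt{n/(8T)}\}$. Write $A_b^t$ for the part of $A^t$ in group $b$. Since $\sum_b(|A_b^t|-1)\le0$, the average regret is at least $\Delta\sum_b\E[Q_b]$, where
\[
Q_b=\sum_t\Bigl(1-\I\{i_b\in A_b^t\}+\tfrac12(|A_b^t|-1)\Bigr)
\ge\frac12\sum_t\max\bigl\{\I\{A_b^t\ne\{i_b\}\},\ |A_b^t|-1\bigr\}.
\]

Fix $b$, the other hidden items, and the learner's randomness. Let $\mathcal G_i$ be the event that $\sum_t|A_b^t|\le2T$ and that $A_b^t=\{i\}$ in more than $T/2$ rounds. These events are disjoint, and $Q_b\ge T/4$ outside $\mathcal G_{i_b}$. They are determined by the run stopped just before $\sum_t|A_b^t|$ would exceed $2T$.

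Let $\Prb_i$ be the law of this stopped run when $i_b=i$, and let $\Prb_0$ be its law when group $b$ has no hidden item. Then $\sum_i\KL(\Prb_0\|\Prb_i)\le T\Delta^2$. By Pinsker's and Jensen's inequalities,
\[
\frac1n\sum_i\Prb_i[\mathcal G_i]\le\frac1n+\sqrt{\frac{T\Delta^2}{2n}}\le\frac34.
\]
Thus $\E[Q_b]\ge T/16$. Since $n\ge N/(2K)$, the average regret is at least $K\Delta T/16\ge\min\{T,\sqrt{KNT}\}/64$. \qed

\end{document}
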